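# The Budget–Benefit Trade-off in Discount Allocation: Tight Exponents in the Number of Players under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discount allocation for benefit maximization asks which users should receive discounts so that the resulting cascade earns the most pairwise benefit. Gao, Gu and Wang proved the problem NP-hard and proposed procedures that reach local optima. We ask how much benefit an efficient algorithm can guarantee when it may overspend. Let $r$ be the number of users who have a positive benefit with someone. Assuming the randomized Exponential Time Hypothesis, for all fixed $0\le\mu<1/4$ and $\varepsilon>0$, no polynomial-time algorithm spending $r^{\mu}$ times the budget achieves ratio $r^{(1-4\mu)/3-\varepsilon}$. We match this exponent for every $\mu$, up to an additive sampling error that can be made inverse polynomial relative to the total benefit. Up to the same error, $O(r^{1/4}/\varepsilon)$ times the budget buys a $1-\varepsilon$ fraction of the optimum. The algorithm also applies when $r$ is the number of terms in a given nonnegative factorization of the benefit.

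**Keywords:** Social Networks; Discount; Benefit Maximization; Bicriteria Approximation; Exponential Time Hypothesis.

## 1 Introduction

Many products earn money when two adopters interact, as in an online game. Gao, Gu and Wang [1] model this by assigning a benefit to every pair of users, adjacent or not. A seller distributes discounts under a budget, adoption spreads by the independent cascade (IC) model, and the seller collects the benefit of all pairs of adopters. They write the objective as a difference of submodular functions and derive three procedures that improve it monotonically. No approximation ratio is proved.

It is natural to ask how far these guarantees can be improved. Advertising budgets are often negotiable, so we also ask how much extra money it takes to compete with an optimal plan. The answer depends on the number $r$ of *players*, the users who have a positive benefit with someone. With $B$ times the budget, the best achievable ratio is essentially

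$$\rho(r,B)=\max\{1,\ (r/B^4)^{1/3}\}.$$

We make three contributions.

- **A lower bound.** Under the randomized Exponential Time Hypothesis (ETH), the exponent of $\rho(r,r^\mu)$ cannot be improved in polynomial time for any fixed $0\le\mu<1/4$ (Theorem 1). In particular, $r^{1/4-\varepsilon}$ times the budget does not secure a constant fraction of the optimum.
- **A decomposition.** We bound every marginal gain of the objective by the marginal gain of a coverage function plus a sum of products of coverage functions (Theorem 2).
- **A matching algorithm.** It achieves ratio $O(\rho(r,B))$, and it reaches a $1-\varepsilon$ fraction of the optimum with $B=O(r^{1/4}/\varepsilon)$, both up to an additive sampling error (Theorem 4).

Since $r$ is at most the number $n$ of users, the algorithm has ratio $O(n^{1/3})$ without overspending, up to the same error. The lower bound concerns $r$ only. Its networks may be exponentially larger than $r$, so it does not settle the best exponent of $n$.

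## 2 Related Work

Influence maximization under the IC model goes back to Kempe et al. [2]. Wang et al. [3] introduced activity maximization, in which benefits lie on edges and seeds receive free samples. Their guarantee is data dependent, and our function $g$ in Section 4 is their submodular lower bound. Guo et al. [4] treat a continuous version, and Nguyen et al. [5] count communities that reach an activation threshold. The procedures of [1] follow Iyer and Bilmes [6].

The known inapproximability for pairwise benefits comes from the reduction of Densest $k$-Subgraph in [3]. It transfers the ETH bound $r^{1/(\log\log r)^{O(1)}}$ of Manurangsi [7] and, under a planted clique hypothesis, the bound in the number of seeds of Manurangsi et al. [8]. That reduction cannot give our exponents. Its instances admit ratio $O(r^{1/4+\varepsilon})$ [9], and their optimum can be matched with $O(r^{3-2\sqrt2+\varepsilon})$ times the budget [10], where $3-2\sqrt2<1/4$.

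Our reduction builds on Dinur and Manurangsi [11], who label random sets of clauses and compare labels along disjoint paths. Their soundness theorem concerns one label per set, whereas an overspending seller can buy many. We prove soundness for arbitrary collections of labels using the expansion of $\alpha$-maximal graphs, which we take from Tomon [12]. We then compress the consistency tests by hashing. Our algorithm plays several simple strategies against each other, as Feige et al. [13] and Charikar et al. [14] do for related graph problems. Its first procedure is a variant of continuous greedy [15].

## 3 Problem Formulation

We recall the problem, define the parameter $r$, and prove the lower bound.

### 3.1 Discount Allocation for Benefit Maximization

The network is a directed graph $G=(V,E)$ with $n$ users and propagation probabilities $p_{uv}$. The discount rates are $D=\{d_1<\dots<d_m\}$, all positive. An *offer* is a pair $w=(v,d)\in V\times D$, and a *strategy* $C$ is a set of offers.

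Let $d_v(C)$ be the highest rate offered to $v$, or $0$ if there is none. Independently of the others, $v$ becomes a seed with probability $p_v(d_v(C))$, where $p_v$ is nondecreasing and $p_v(0)=0$. Each edge $(u,v)$ is independently live with probability $p_{uv}$. The set $I(C)$ consists of the users reachable from seeds along live edges. For a symmetric benefit function $b\ge0$,

$$f(C)=\mathbb E\Big[\sum_{\{u,v\}\subseteq I(C)}b(u,v)\Big],$$

where pairs always consist of distinct users. We say that $C$ *spends* $\sum_v d_v(C)$.

**Definition 1** (DABMP [1]). *Given a budget $H$, maximize $f(C)$ over the strategies that spend at most $H$. The maximum is denoted by $\mathrm{OPT}$.*

An algorithm that overspends is still compared with this $\mathrm{OPT}$.

### 3.2 Size of the Benefit Function

**Definition 2.** *An $r$-term factorization of $b$ consists of nonnegative vectors $\xi_j,\xi'_j\in\mathbb Q^V$, $1\le j\le r$, such that $b(u,v)=\sum_j\xi_j(u)\xi'_j(v)$ for all $u\ne v$.*

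An instance with $r$ players has an $r$-term factorization: for each player $j$, take the indicator vector of $j$ and the row $b(j,\cdot)$. There may be much shorter ones. If a pair earns a fixed amount for each game that both users play, then one term per game suffices.

We prove the lower bound for $r$ players and the upper bound for $r$ terms. Each therefore holds for both parameters.

### 3.3 Hardness Result

The *randomized ETH* states that no bounded-error randomized algorithm decides 3-SAT with $M$ clauses in time $2^{o(M)}$.

**Theorem 1.** *Assume the randomized ETH, and fix $0\le\mu<1/4$ and $\varepsilon>0$. No randomized polynomial-time algorithm, on all instances with a sufficiently large number $r$ of players, finds with probability at least $2/3$ a strategy $C$ that spends at most $r^\mu H$ and satisfies*

$$f(C)\ge \mathrm{OPT}\big/r^{(1-4\mu)/3-\varepsilon}.$$

*This holds even if $D=\{1\}$, all adoption and propagation probabilities are $1$, and $b$ is the indicator function of a matching.*

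We use the quasi-linear PCP theorem [16, 17], in the form given in [11, Theorem 6]. There are constants $\gamma,c_0>0$ and a polynomial-time reduction from 3-CNF formulas with $M$ clauses to 3-CNF formulas $\varphi$ with $N=O(M\log^{c_0}M)$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates more than $\gamma N$ clauses of $\varphi$. By repeating all clauses equally often, we may assume $N\ge M$.

We also need a graph lemma, proved by the method of [12].

**Lemma 1.** *Let $0<\beta\le1$, $K\ge3$ and $\ell=2\lceil\ln(10\ln K)/\ln(1+\beta)\rceil$. Let $\Gamma$ have at most $K$ vertices and at least $K^{1+2\beta}$ edges. Suppose its vertices are colored so that the neighbors of any vertex have distinct colors. Then there is a nonempty vertex set $U$ such that:*

1. *$\Gamma[U]$ has minimum degree at least $K^\beta$;*
2. *if at most $\beta K^\beta/4$ colors are forbidden, any two vertices of $U$ are joined by a path of at most $\ell$ edges with no interior vertex of a forbidden color.*

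*Proof.* Write $e(U)$ for the number of edges inside $U$. Choose $U$ to maximize $\Delta=e(U)/|U|^{1+\beta}$, and put $u=|U|$. Then $\Delta\ge K^\beta$. By maximality, the number of edges of $\Gamma[U]$ that meet a set $X\subseteq U$ is at least

$$\Delta u^{1+\beta}-\Delta(u-|X|)^{1+\beta}\ge\Delta u^\beta|X|.$$

Taking $|X|=1$ proves the first claim.

Let $X_0$ be any single vertex of $U$. Obtain $X_{i+1}$ from $X_i$ by adding all its neighbors in $U$ whose colors are not forbidden. Each vertex has at most $\beta K^\beta/4\le\beta\Delta u^\beta/4$ neighbors of forbidden colors. Hence

$$\Delta|X_{i+1}|^{1+\beta}\ge e(X_{i+1})\ge(1-\beta/4)\Delta u^\beta|X_i|.$$

For $L_i=\ln(u/|X_i|)$ this gives $(1+\beta)L_{i+1}\le L_i+\beta/2$. Therefore

$$L_{\ell/2}\le\tfrac12+\frac{\ln K}{(1+\beta)^{\ell/2}}\le0.6<\ln2.$$

So $|X_{\ell/2}|>u/2$, and the sets grown from any two vertices intersect. This yields the path. □

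**Lemma 2.** *Fix $0<\beta\le1$. Let $k=N^{\lceil1/\beta\rceil}$, and let $K$ be an integer with $k\le K\le k^2$. In randomized time $2^{o(M)}$ one can turn $\varphi$ into an instance of the kind in Theorem 1, with $r=2k^2K$ players and $H=2k$, such that with probability $1-o(1)$:*

1. *if $\varphi$ is satisfiable, then $\mathrm{OPT}\ge k^2$;*
2. *otherwise, every strategy spending at most $K$ has benefit at most $3K^{1+2\beta}$.*

*Proof.* Throughout, $N$ is sufficiently large.

**Construction.** Put $\alpha=\lceil\log N\rceil^{-c_0-1}$, so that $\alpha N=o(M)$. There are $k$ left colors and $k$ right colors. For each color $i$, form a set $T_i$ by including each clause independently with probability $\alpha$. By the Chernoff bound, all $|T_i|\le2\alpha N$ with probability $1-o(1)$. We abort otherwise.

A *label* of color $i$ is an assignment to the variables of $T_i$ that satisfies all its clauses. Each color has at most $2^{6\alpha N}$ labels. We create one user for each label of each color.

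For a left color $i$ and a right color $j$, let $X_{ij}$ be the set of variables occurring in both $T_i$ and $T_j$. Independently for each such pair, draw a uniformly random function

$$\chi_{ij}:\{0,1\}^{X_{ij}}\to\{1,\dots,K\}.$$

For each $z\in\{1,\dots,K\}$, create players $u_{ijz}$ and $u'_{ijz}$ with benefit $1$ between them. All other benefits are zero.

A label $\sigma$ of left color $i$ has, for each $j$, an edge to $u_{ijz}$ with $z=\chi_{ij}(\sigma|_{X_{ij}})$. A label $\sigma$ of right color $j$ has, for each $i$, an edge to $u'_{ijz}$ with $z=\chi_{ij}(\sigma|_{X_{ij}})$. The construction takes time $2^{O(\alpha N)}\mathrm{poly}(N)=2^{o(M)}$.

If $\varphi$ is satisfiable, seed the $2k$ restrictions of a satisfying assignment. Each $(i,j)$ then contributes one active pair, which proves the first claim. Assume from now on that $\varphi$ is unsatisfiable.

**A property of the clause sets.** Take $\ell$ from Lemma 1, and put

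$$t_0=\lceil4/(\alpha\gamma)\rceil,\qquad \eta=\gamma/t_0^2,\qquad t=\lceil2/(\eta\alpha^\ell)\rceil.$$

Since $\ell=O(\log\log N)$, all of $t_0$, $t$, $1/\eta$ and $\alpha^{-\ell}$ are $N^{o(1)}$. A set $J$ of colors *covers* the clauses in $\bigcap_{i\in J}T_i$. With probability $1-o(1)$, both of the following hold.

- (a) Any $t$ disjoint nonempty sets of at most $\ell$ colors each leave fewer than $\eta N$ clauses uncovered.
- (b) For any $t_0$ distinct colors, fewer than $\gamma N/2$ clauses lie in none of their sets $T_i$.

For (a), a fixed family misses each clause independently, with probability at most $\exp(-t\alpha^\ell)$. Put $\zeta=t\alpha^\ell\eta N\ge2N$. The family misses at least $\eta N$ clauses with probability at most $2^Ne^{-\zeta}$. There are at most $(2k)^{t\ell}\le e^{\zeta/4}$ families, because $\alpha^\ell\eta N\ge4\ell\ln(2k)$. The union bound is at most $e^{-0.4\zeta}$. The same calculation with $(1,\gamma/2,t_0)$ in place of $(\ell,\eta,t)$ proves (b).

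Fix clause sets with these properties.

**Accidental matches.** Let $Y$ be a set of at most $K$ labels. Let $A_{ij}$ and $A'_{ij}$ be the sets of restrictions to $X_{ij}$ of its labels of colors $i$ and $j$, respectively. Seeding $Y$ earns

$$\sum_{i,j}|\chi_{ij}(A_{ij})\cap\chi_{ij}(A'_{ij})|\le\sum_{i,j}|A_{ij}\cap A'_{ij}|+e_Y,\tag{1}$$

where $e_Y$ counts the triples $(i,j,\tau)$ with $\tau\in A'_{ij}\setminus A_{ij}$ and $\chi_{ij}(\tau)\in\chi_{ij}(A_{ij})$.

Condition on the values of each $\chi_{ij}$ on $A_{ij}$. Then $e_Y$ is a sum of independent indicators, with mean at most $\sum_{i,j}|A_{ij}||A'_{ij}|/K\le K$. Markov's inequality applied to $\exp(e_Y)$ gives

$$\Pr[e_Y\ge KN]\le e^{2K-KN}.$$

There are at most $(1+2k\cdot2^{6\alpha N})^K\le e^{KN/2}$ choices of $Y$. So with probability $1-o(1)$, every $Y$ satisfies $e_Y<KN\le K^{1+\beta}$.

**True matches.** We claim that $\sum_{i,j}|A_{ij}\cap A'_{ij}|<K^{1+2\beta}$ for every $Y$. Suppose not.

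For each $(i,j)$ and each $\tau\in A_{ij}\cap A'_{ij}$, choose one label of color $i$ and one of color $j$ in $Y$ that restrict to $\tau$, and join them. This defines a graph $\Gamma$ on $Y$ with at least $K^{1+2\beta}$ edges. Adjacent labels agree on all their common variables. A label has only one restriction to each $X_{ij}$, so its neighbors have distinct colors. Let $U$ be given by Lemma 1.

Consider distinct labels $\sigma,\sigma'\in U$. Call a clause *disputed* if it contains a variable to which they give different values. If they are adjacent, no clause is disputed. Otherwise apply Lemma 1 successively $t$ times, each time forbidding the interior colors of the earlier paths. This is allowed because $t\ell=N^{o(1)}$ and $K^\beta\ge N$. We obtain $t$ paths from $\sigma$ to $\sigma'$ whose interior color sets are disjoint and nonempty.

Suppose the interior colors of one path cover a clause. A variable of that clause assigned by both endpoints is then assigned by every label on the path, so its value is constant along the path. Thus covered clauses are undisputed. By (a), fewer than $\eta N$ clauses are disputed by $\sigma$ and $\sigma'$.

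Now choose $t_0$ neighbors in $U$ of one vertex of $U$. They have distinct colors. Give each variable its value in any one of these labels that assigns it, and set the remaining variables arbitrarily. A clause is satisfied if it lies in one of the corresponding sets $T_i$ and no two of the labels dispute it. By (b), the number of violated clauses is less than

$$\gamma N/2+\tbinom{t_0}{2}\eta N\le\gamma N.$$

This contradiction proves the claim.

Finally, a directly seeded player adds at most $1$ to the benefit. By (1), any $K$ seeds earn at most $K^{1+2\beta}+K^{1+\beta}+K\le3K^{1+2\beta}$. □

*Proof of Theorem 1.* We may assume $\varepsilon<(1-4\mu)/3$. Put $\beta=\varepsilon/4$ and $\nu=\mu+\varepsilon/4<1/4$. Apply Lemma 2 with $K=\lceil k^{(1+2\nu)/(1-\nu)}\rceil$. Then

$$r=\Theta(k^{3/(1-\nu)}),\qquad K/H=\Theta(r^{\nu}),\qquad k^2/K=\Theta(r^{(1-4\nu)/3}).$$

For large $N$ we have $r^\mu H\le K$. Since $K\le r$, the gap in Lemma 2 is

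$$\frac{k^2}{3K^{1+2\beta}}=\Omega\big(r^{(1-4\mu)/3-5\varepsilon/6}\big).$$

Run the supposed algorithm, and accept if its output spends at most $K$ and earns more than $3K^{1+2\beta}$. This decides the original formula with bounded error in time $2^{o(M)}$. □

On these instances, the two submodular functions of [1] are explicit coverage functions. Access to that decomposition therefore does not help. Joining each pair of partners by an edge of probability zero extends the theorem to activity maximization [3].

## 4 Decomposition

To match Theorem 1, we first remove the correlations between users.

We represent all randomness by independent bits. Each edge has one bit, which equals $1$ if the edge is live. Each user $v$ has $m$ bits, biased so that the first $i$ are all zero with probability $1-p_v(d_i)$. This is possible because $p_v$ is nondecreasing. The offer $(v,d_i)$ is accepted if one of these $i$ bits equals $1$.

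This reproduces the model. Moreover, $I(C)=\bigcup_{w\in C}I(\{w\})$, and this set is increasing in the bits. Define

$$x_u(C)=\Pr[u\in I(C)],\qquad h(C)=\sum_{\{u,v\}}b(u,v)\,x_u(C)\,x_v(C),$$

$$g(C)=\sum_{\{u,v\}}b(u,v)\Pr\big[u,v\in I(\{w\})\text{ for some }w\in C\big],\qquad \Psi=g+2h.$$

We use two inequalities for finitely many independent bits. Harris's inequality [18] says that increasing events are nonnegatively correlated. Reimer's inequality [19] says that, for arbitrary events $\mathcal A$ and $\mathcal B$, the probability that they are certified by disjoint sets of bits is at most $\Pr[\mathcal A]\Pr[\mathcal B]$. A set of bits *certifies* an event if their values force it.

**Theorem 2.** *For all strategies $C\subseteq C'$,*

$$\Psi(C)\le3f(C)\qquad\text{and}\qquad f(C')-f(C)\le\Psi(C')-\Psi(C).$$

*Proof.* Clearly $g\le f$, and Harris's inequality gives $h\le f$. This proves the first inequality.

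For the second, fix a pair $\{u,v\}$. Consider the event that both users belong to $I(C')$ but not both belong to $I(C)$. In this event, no single offer of $C$ reaches both users.

The part of the event in which a single offer of $C'$ reaches both users is paid for by the term of $\{u,v\}$ in $g(C')-g(C)$.

In the remaining part, choose live paths from seeds of $C'$ to $u$ and to $v$. They are vertex-disjoint, since otherwise one seed would reach both users. Suppose $u\notin I(C)$. The event $u\in I(C')\setminus I(C)$ is certified by the edges of the first path, one acceptance bit of its seed, and all bits equal to zero. The event $v\in I(C')$ is certified by the edges of the second path and one acceptance bit of its seed. These certificates are disjoint. By Reimer's inequality, this case has probability at most

$$\big(x_u(C')-x_u(C)\big)\,x_v(C')\le x_u(C')x_v(C')-x_u(C)x_v(C).$$

The case $v\notin I(C)$ is symmetric. Multiply by $b(u,v)$ and sum over all pairs. □

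## 5 Algorithm

By Theorem 2, it suffices to increase $\Psi$. The difficult part is $h$, which we treat as a sum of products.

### 5.1 Sums of Products

Let $W$ be a set of $s$ elements with costs $c(w)\in(0,1]$. A *coverage function* is an explicitly listed nonnegative combination of functions $S\mapsto\mathbf 1[S\cap W'\ne\emptyset]$, where $W'\subseteq W$.

Sviridenko [20] gives a polynomial-time $(1-1/e)$-approximation for maximizing a nonnegative monotone submodular function under a knapsack constraint. We call its output a *best response*, and use only that it attains half the maximum.

For $y\in[0,1]^W$, let $R(y)$ contain each $w$ independently with probability $y_w$. Put $c(y)=\sum_wc(w)y_w$. We identify sets with their indicator vectors and write $(y\oplus y')_w=1-(1-y_w)(1-y'_w)$. For a coverage function $P$, define

$$P(y)=\mathbb E\,P(R(y)),\qquad P^y(S)=P(y\oplus S)-P(y).$$

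The following facts are immediate for a single indicator function, and hence hold for $P$.

- $P(y)$ can be computed exactly.
- $P^y$ is a coverage function that decreases as $y$ increases, and $P(y\oplus y')=P(y)+P^y(y')$.
- $P(y)$ is affine in $y_w$, with slope between $P^y(w)$ and $P(W)$.
- If all $y_w\ge1/s$, then $P(y)\ge P(W)/s$.

A *system* consists of $r$ pairs $(P_j,Q_j)$ of coverage functions. Write

$$F(y,y')=\sum_jP_j(y)Q_j(y'),\qquad F(y)=F(y,y),\qquad F^y(y')=\sum_jP_j^y(y')Q_j^y(y').$$

Terms with an identically zero factor are discarded. In the analysis, $O$ is any set with $c(O)\le1$, and

$$z_j=P_j(O)Q_j(O),\qquad Z=\sum_jz_j=F(O).$$

### 5.2 Procedures

The first procedure spreads money over the terms. Given weights $\pi_j\ge0$ and a point $y$ with all $y_w\ge1/s$, choose rational numbers $\lambda_j(y)$ within a factor $2$ of $\sqrt{Q_j(y)/P_j(y)}$. The *load* at $y$ is

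$$\Lambda(y)=\max_{w}\frac1{c(w)}\sum_j\pi_j\Big(\lambda_j(y)P_j^y(w)+\frac{Q_j^y(w)}{\lambda_j(y)}\Big).\tag{2}$$

**Algorithm 1** Balance$(\pi,B)$

1. Set $y\leftarrow(1/s,\dots,1/s)$.
2. While $\Lambda(y)>0$ and less than $B$ has been added to $c(y)$, increase $y_w$ by $1/s$ for an element $w$ attaining the maximum in (2).
3. Return a visited point $y^0$ of smallest load, and the last point $y^1$.

The second procedure tries two approaches. It can fund terms separately, or it can concentrate on the terms to which one element contributes.

**Algorithm 2** Extend

1. For each $j$ and each $t\in\{0,1/r,\dots,1\}$, compute best responses $S_{j,t}$ for $P_j$ and $T_{j,t}$ for $Q_j$, each with budget $t$.
2. By dynamic programming, choose $t_1,\dots,t_r$ with $\sum_jt_j\le2$ to maximize $\sum_jP_j(S_{j,t_j})Q_j(T_{j,t_j})$. The union of the chosen sets is a candidate.
3. For each $w$, choose rational $\pi_j\ge0$ with $\pi_j^2\le P_j(w)\le4\pi_j^2$. The point $y^1$ of Balance$(\pi,1)$ is a candidate. Do the same with $Q_j(w)$ in place of $P_j(w)$.
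4. Return a candidate maximizing $F$.

The third procedure combines the first two.

**Algorithm 3** Allocate$(B)$

1. Run Balance$((1,\dots,1),B)$. Fix $\lambda_j=\lambda_j(y^0)$, and set $y\leftarrow y^1$.
2. Repeat $B$ times: run Extend on the system $(\lambda_jP_j^y,\ Q_j^y/\lambda_j)$, obtaining $y'$, and set $y\leftarrow y\oplus y'$.
3. Compute a best response $T$ with budget $1$ for the function $T\mapsto F(y,T)+F(T,y)$.
4. Return $y\oplus T$.

### 5.3 Analysis

**Lemma 3.** *Balance takes at most $s^2$ steps. Its outputs satisfy $y^0\le y^1$, $c(y^1)\le B+2$, and*

$$B^2\Lambda(y^0)^2\le36\,F(y^1)\sum_j\pi_j^2.\tag{3}$$

*If $B=1$, then also*

$$\sum_j\pi_j\sqrt{z_j}\le5\Big(F(y^1)\sum_j\pi_j^2\Big)^{1/2}.\tag{4}$$

*Proof.* An element with $y_w=1$ has $P_j^y(w)=Q_j^y(w)=0$ and is never selected. This bounds the number of steps. The initial cost is at most $1$, and less than $B+1$ is added.

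Let $\Phi(y)=\sum_j\pi_j\sqrt{P_j(y)Q_j(y)}$. By Cauchy–Schwarz,

$$\Phi(y)^2\le F(y)\sum_j\pi_j^2.\tag{5}$$

A step on $w$ multiplies $P_j(y)$ by $1+e_j$, where $P_j^y(w)/(sP_j(y))\le e_j\le1$. It multiplies $Q_j(y)$ by an analogous factor $1+e'_j$. Since

$$\sqrt{(1+e_j)(1+e'_j)}\ge1+(e_j+e'_j)/3,$$

the step increases $\Phi$ by at least $\Lambda(y)c(w)/(6s)$. It increases the cost by $c(w)/s$. Either $\Lambda(y^0)=0$ or the total added cost is at least $B$. In both cases $\Phi(y^1)\ge B\Lambda(y^0)/6$, and (5) gives (3).

Now let $B=1$, and write $\lambda_j=\lambda_j(y^0)$. By subadditivity and $c(O)\le1$,

$$\Lambda(y^0)\ge\sum_j\pi_j\Big(\lambda_j\big(P_j(O)-P_j(y^0)\big)+\frac{Q_j(O)-Q_j(y^0)}{\lambda_j}\Big)\ge2\sum_j\pi_j\sqrt{z_j}-4\Phi(y^0).$$

The last step uses the arithmetic–geometric mean inequality and the choice of $\lambda_j$. Hence $2\sum_j\pi_j\sqrt{z_j}\le10\,\Phi(y^1)$, and (5) gives (4). □

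**Lemma 4.** *Suppose that $\sum_j(P_j(w)+Q_j(w))\le\Lambda\,c(w)$ for every $w$. Then Extend returns a point of cost at most $4$ whose value $a$ satisfies*

$$Z^3\le10^6\Lambda^2a^2.$$

*Proof.* The candidate in step 2 costs at most $4$, and the others cost at most $3$. By subadditivity, both $\sum_jP_j(O)$ and $\sum_jQ_j(O)$ are at most $\Lambda$. Thus $Z\le\Lambda^2$, which settles the case $Z\le32a$. Assume $Z>32a$.

Suppose sets $S_j,T_j$ each cost at most $t_j$, where $\sum_jt_j\le1$. Rounding the $t_j$ up to multiples of $1/r$ gives a choice available in step 2. Therefore

$$\sum_jP_j(S_j)Q_j(T_j)\le4a.\tag{6}$$

In particular $z_j\le4a$ for every $j$, and so $a>0$.

Consider only terms with $z_j>0$. Call $j$ *$P$-cheap* if some set $S$ of cost at most $z_j/(20a)$ has $P_j(S)\ge P_j(O)/2$. Define *$Q$-cheap* in the same way.

The terms that are cheap on both sides have total $z_j$ at most $16a$. Otherwise some subfamily of them has total in $(16a,20a]$, and its witnessing sets contradict (6). By symmetry, we may therefore assume that the set $J$ of terms that are not $P$-cheap satisfies $\sum_{j\in J}z_j\ge Z/4$.

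Fix $j\in J$ and an order on $O$. Let $\theta_{jw}P_j(O)$ be the marginal gain of $w$ for $P_j$ in this order. Then $\sum_{w\in O}\theta_{jw}=1$. By submodularity,

$$P_j(S)\ge P_j(O)\sum_{w\in S}\theta_{jw}\qquad\text{for all }S\subseteq O.$$

The elements with $c(w)\le\theta_{jw}z_j/(20a)$ together cost at most $z_j/(20a)$. As $j$ is not $P$-cheap, their $\theta_{jw}$ sum to less than $1/2$. Every other element of $O$ satisfies

$$\sqrt{c(w)P_j(w)z_j}\ge\theta_{jw}\,z_j\sqrt{P_j(O)/(20a)}.$$

Summing over these elements gives

$$\sum_{w\in O}\sqrt{c(w)P_j(w)z_j}\ge\frac{z_j\sqrt{P_j(O)}}{2\sqrt{20a}}.\tag{7}$$

On the other hand, (4) applied to the candidate for $w$ in step 3 gives

$$\sum_j\sqrt{P_j(w)z_j}\le10\sqrt{a\Lambda c(w)}.$$

Multiply this by $\sqrt{c(w)}$, sum over $w\in O$, and compare with (7). We obtain

$$\Big(\sum_{j\in J}z_j\sqrt{P_j(O)}\Big)^2\le8000\,a^2\Lambda.$$

Finally, $z_j=\big(z_j\sqrt{P_j(O)}\big)^{2/3}Q_j(O)^{1/3}$. Hölder's inequality yields

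$$(Z/4)^3\le\Big(\sum_{j\in J}z_j\sqrt{P_j(O)}\Big)^2\sum_{j\in J}Q_j(O)\le8000\,a^2\Lambda^2.\qquad\square$$

**Theorem 3.** *Given a system with $r$ terms and an integer $B\ge1$, one can find in deterministic polynomial time a set $C$ with $c(C)\le B$ such that*

$$F(C)=\Omega\big(F(O)/\rho(r,B)\big)$$

*for every $O$ with $c(O)\le1$. The implied constant is absolute.*

*Proof.* We may assume $B\le\lceil r^{1/4}\rceil$, so Allocate runs in polynomial time.

**The fractional solution.** Let $y^*$ be the output of Allocate, and put $A=F(y^*)$ and $\Lambda=\Lambda(y^0)$. The cost of $y^*$ is at most $(B+2)+4B+1\le8B$. By (3),

$$\Lambda^2\le36rA/B^2.\tag{8}$$

At every point $y$ we have

$$F^y(O)\ge Z-F(y,O)-F(O,y).$$

Indeed, $P_j^y(O)\ge\max\{0,P_j(O)-P_j(y)\}$, and the same holds for $Q_j$.

Suppose some round starts with $F^y(O)<Z/2$. Then $F(y,O)+F(O,y)>Z/2$ from that round onward. The best response in step 3 gives

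$$2A\ge F(y,T)+F(T,y)\ge Z/4.$$

Otherwise every round starts with $F^y(O)\ge Z/2$. Since $y\ge y^0$, the system passed to Extend satisfies the hypothesis of Lemma 4, and its objective is $F^y$. Also $F(y\oplus y')\ge F(y)+F^y(y')$, so some round has $F^y(y')\le A/B$. Lemma 4 and (8) give

$$(Z/2)^3\le10^6\Lambda^2(A/B)^2\le36\cdot10^6\,rA^3/B^4.$$

In both cases $A\ge Z/(700\,\rho(r,B))$.

**Rounding.** Suppose first that every element costs at most $1/2$. Compute a best response $T$ for $F(y^*,\cdot)$, and then a best response $S$ for $F(\cdot,T)$, each with budget $B/2$.

Any set $R$ splits into at most $4c(R)/B+1$ parts of cost at most $B/2$. For $R=R(y^*)$, this bound has expectation at most $33$. Subadditivity therefore gives

$$F(y^*)\le66\,F(y^*,T)\le66^2F(S,T).$$

The set $S\cup T$ is as required.

**Expensive elements.** In general, apply the preceding algorithm to the elements of cost at most $1/2$. In addition, for each $w$, compute a best response $S_w$ for $S\mapsto F(w,S)+F(S,w)$ with budget $1-c(w)$. Let $A_0=\max_wF(S_w\cup\{w\})$.

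The set $O$ contains at most one element $w$ of cost greater than $1/2$. If it contains one, put $O'=O\setminus\{w\}$. Then

$$F(O)\le F(w)+F(w,O')+F(O',w)+F(O')\le5A_0+F(O').$$

Return the best of all the sets found. □

We now return to DABMP. Put $b_{\rm tot}=\sum_{\{u,v\}}b(u,v)$.

**Theorem 4.** *Suppose $b$ is given with an $r$-term factorization, and let $\varepsilon,\delta\in(0,1)$. In time polynomial in the input size, $1/\varepsilon$ and $1/\delta$, a randomized algorithm achieves each of the following with probability at least $2/3$.*

1. *For a given integer $B\ge1$, it finds a strategy $C$ spending at most $BH$ with*
$$f(C)\ge\Omega\big(\mathrm{OPT}/\rho(r,B)\big)-\delta\,b_{\rm tot}.$$
2. *It finds a strategy $C$ spending $O(r^{1/4}H/\varepsilon)$ with*
$$f(C)\ge(1-\varepsilon)\mathrm{OPT}-\delta\,b_{\rm tot}.$$

*Proof.* Let $W$ consist of the offers $(v,d)$ with $d\le H$, with costs $c(v,d)=d/H$. A strategy $C\subseteq W$ spends at most $Hc(C)$. An optimal strategy $O$ needs only one offer per user, so we may assume $c(O)\le1$.

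**Sampling.** Draw $O((|W|+\log n)/\delta^2)$ independent realizations of the bits. Let $\hat x_u$ and $\hat g$ be the empirical versions of $x_u$ and $g$. They are coverage functions. Define $\hat h$ from the $\hat x_u$, and put $\hat\Psi=\hat g+2\hat h$.

Apply Hoeffding's inequality and a union bound over all users and all subsets of $W$. With probability at least $2/3$, every $\hat x_u$ is uniformly within $\delta/10$ of $x_u$, and $\hat g$ is uniformly within $\delta b_{\rm tot}/10$ of $g$. In that event, for all $C\subseteq W$,

$$|\hat\Psi(C)-\Psi(C)|\le\delta b_{\rm tot}/2.\tag{9}$$

**One augmentation.** We claim that for any $C$ we can find $S$ with $c(S)\le B$ and

$$\hat\Psi(C\cup S)-\hat\Psi(C)\ge\frac{\hat\Psi(C\cup O)-\hat\Psi(C)}{\kappa\,\rho(r,B)},\tag{10}$$

where $\kappa\ge1$ is an absolute constant. For every $S$, the left side equals $L(S)+2h_C(S)$, where

$$L(S)=\hat g^C(S)+2\sum_{(u,v):\,u\ne v}b(u,v)\,\hat x_u(C)\,\hat x_v^C(S),$$

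$$h_C(S)=\sum_{\{u,v\}}b(u,v)\,\hat x_u^C(S)\,\hat x_v^C(S).$$

The function $L$ is a coverage function, so a best response with budget $1$ attains at least $L(O)/2$.

To handle $h_C$, assign distinct vectors in $\mathbb F_2^{\lceil\log_2n\rceil}$ to the users. Each of the fewer than $2n$ linear functionals splits $V$ into two parts $V_0,V_1$. Every pair of users is separated by half of these splits. For each split, apply Theorem 3 to the system

$$P_j=\sum_{u\in V_0}\xi_j(u)\,\hat x_u^C,\qquad Q_j=\sum_{v\in V_1}\xi'_j(v)\,\hat x_v^C.$$

Its objective satisfies $F\le h_C$ on all sets, and some split has $F(O)\ge h_C(O)/2$. The best of the sets found for $L$ and $h_C$ satisfies (10).

**The first claim.** Apply (10) with $C=\emptyset$, and output $S$. Theorem 2 gives $\Psi(O)\ge\mathrm{OPT}$ and $f(S)\ge\Psi(S)/3$. Together with (9), this yields

$$f(S)\ge\frac{\mathrm{OPT}}{3\kappa\rho(r,B)}-\delta b_{\rm tot}.$$

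**The second claim.** Take $B=\lceil r^{1/4}\rceil$, so that $\rho(r,B)=1$. Starting from $C_0=\emptyset$, augment $t=\lceil3\kappa/\varepsilon\rceil$ times to obtain $C_0\subseteq\dots\subseteq C_t$. The total spending is at most $tBH$.

Suppose $f(C_t)<(1-\varepsilon)\mathrm{OPT}-\delta b_{\rm tot}$. By Theorem 2, (9) and the monotonicity of $f$, every $i$ satisfies

$$\hat\Psi(C_i\cup O)-\hat\Psi(C_i)\ge\mathrm{OPT}-f(C_i)-\delta b_{\rm tot}>\varepsilon\,\mathrm{OPT}.$$

Then (10) gives $\hat\Psi(C_t)>t\varepsilon\,\mathrm{OPT}/\kappa\ge3\,\mathrm{OPT}$. However,

$$\hat\Psi(C_t)\le3f(C_t)+\delta b_{\rm tot}/2<3\,\mathrm{OPT},$$

a contradiction. □

The additive term can be absorbed into the ratio whenever $\mathrm{OPT}\ge\max_{u\ne v}b(u,v)/n^{O(1)}$. This covers activity maximization with at least two seeds. It also covers the instances of Theorem 1, so the two theorems match on the same class of instances.

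## 6 Conclusion

Under the randomized ETH, and up to the sampling error in Theorem 4, we have determined the exponents of the trade-off between budget and benefit in DABMP. For $r$ players, the ratio $\rho$ and the overspending factor $B$ are related by $\rho^3B^4\approx r$. The ratio has exponent $1/3$ when the budget is strict, and the overspending has exponent $1/4$ when nearly optimal benefit is required.

Two questions remain open. The first is to find the best exponents in terms of the total number of users. The second is whether the algorithm extends to benefit matrices that have small ordinary rank but no short nonnegative factorization.
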